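# The sharp threshold for exact detection of sparse Gaussian anomalies with unknown covariance in every dimension below the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian sample of size $n$ in which a sparse group of observations shares a mean shift. The shift, the covariance matrix and the number of anomalies are unknown. For every dimension $p<n$, we find the sharp threshold for identifying all anomalies. Above it, one tuning-free detector makes a vanishing expected number of errors. Below it, every procedure fails with probability tending to one in the worst case. We also give a detector that needs $O(np^2)$ operations and attains the threshold, uniformly over the number of anomalies, for dimensions growing polynomially with $n$. These results strengthen a theorem of Turčičová and Martinková, which gives a sufficient condition in fixed dimension.

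*Keywords:* exact anomaly detection, sharp threshold, unknown covariance, Wilks' lambda, Hamming risk

## 1 Introduction

A recurring fault in a monitored system often displaces a few observations in the same direction. Finding these observations is a classification problem without training data. The direction of the displacement and the covariance of the noise must both be learned from the contaminated sample.

Suppose that at most $c_1n^{1-\beta}$ of $n$ observations are shifted by $a$ and that the covariance matrix is $\Sigma=LL^\top$. For univariate data with known variance, the sharp condition for exact identification is due to Butucea et al. [3]. Turčičová and Martinková [13, Theorem 2] extended its sufficiency to fixed dimension $p$. Given a sufficiently accurate covariance estimator, their detector is asymptotically exact if

$$\liminf_{n\to\infty}\frac{\|L^{-1}a\|_1}{\sqrt{p\log n}}>\sqrt2\,\bigl(1+\sqrt{1-\beta}\bigr).\tag{1}$$

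Related sharp results are available when the covariance is known or isotropic. Group selection is treated in [2], and Gaussian mixtures in [10, 5, 4]. The recent exact recovery theorem of [4] allows unequal clusters, but their sizes must be at least of order $n/\log n$. For unknown covariance, Davis, Díaz and Wang [6] obtained the threshold for two balanced components when $p\log n=o(n)$. None of these results covers a polynomially rare group with unknown covariance in growing dimension.

We determine the threshold for this problem for all $1\le p<n$, without an auxiliary covariance estimator. In fixed dimension, the signal strength required by (1) is reduced by a factor of up to $\sqrt p$. In growing dimension, the threshold is the larger of two explicit barriers. One concerns locating the group, and the other concerns classifying a single observation.

Several ideas come from earlier work. The reduction to the column space of the data is used in [6]. The division into two barriers follows the analysis of hidden communities by Hajek, Wu and Xu [7]. The effective separation in our second barrier combines the signal-to-noise ratio of [10, 4] with the factor $1-p/n$ familiar from discriminant analysis [11]. Our lower bound uses a prior of the type introduced by Kiefer and Schwartz [8].

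Section 2 presents the detectors and the main results, and Section 3 contains a discussion. All proofs are in the Appendix.

## 2 Methods

We observe

$$X_i=\eta_ia+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$

where the $\varepsilon_i\sim N_p(0,\Sigma)$ are independent, $\Sigma>0$ and $\eta_i\in\{0,1\}$. Put $S=\{i:\eta_i=1\}$ and $s=|S|$. A detector $\hat\eta$ is *exact* if its Hamming risk $\mathbb E|\hat\eta-\eta|$ tends to zero. The dimension $p<n$ and all parameters may depend on $n$. We write $m=n-p$ and $b_0=m/n$.

### 2.1 Determinant ratios for multivariate data

Let $X$ be the $n\times p$ data matrix and $P=X(X^\top X)^{-1}X^\top$. For a nonempty set $T\subset\{1,\dots,n\}$ with sample mean $\bar X_T$, Wilks' lambda for a common shift on $T$ is

$$\Lambda_T=\frac{\det(X^\top X-|T|\bar X_T\bar X_T^\top)}{\det(X^\top X)}=1-\frac{\mathbf 1_T^\top P\mathbf 1_T}{|T|}.$$

For $|T|=1$, thresholding $\Lambda_T$ gives the known-mean version of the classical outlier rules of [12, 14]. We shall compare these ratios across sets of different sizes.

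### 2.2 Setting the sharp threshold

**Sparsity conditions.** Fix $\beta\in(0,1)$ and $c_1>1$. As in [13], let $H_{n,\beta}$ be the set of indicator vectors with $s\le c_1n^{1-\beta}$.

**Distance measure.** The size of the shift is its Mahalanobis length $\Delta=\|L^{-1}a\|_2$. Define

$$f(x)=\frac n2\log\Bigl(1+\frac xn\Bigr)-\frac p2\log\Bigl(1+\frac xp\Bigr),\qquad h(x)=\frac{mx^2}{n(p+x)}.$$

For $s\ge1$, put $\tau_s=\sqrt{2\log n}+\sqrt{2\log s}$ and

$$\mathcal R_s(\Delta)=\min\left\{\frac{f(s\Delta^2)}{s\log(n/s)},\ \frac{h(s\Delta^2)}{s\tau_s^2}\right\}.\tag{3}$$

The first ratio compares the information carried by the group with the logarithm of the number of its possible positions. The second compares $\tau_s^2$ with the effective squared separation $(1-p/n)\Delta^4/(\Delta^2+p/s)$.

**Asymptotically exact anomaly detection.** For $0<b<1$, let

$$K(b)=\frac m2\log\frac{b_0}b+\frac p2\log\frac{1-b_0}{1-b},\qquad G(b)=K(\min\{b,b_0\}).$$

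The score of a set is $Y_T=G(\Lambda_T)$, with $Y_\emptyset=0$. The following bound puts all set sizes and dimensions on one scale.

**Lemma 1.** *If $\eta=0$, then $\mathbb P(Y_T\ge x)\le e^{-x}$ for every $T$ and $x>0$.*

Put $\omega=\sqrt{\log n}$ and $\operatorname{pen}(t)=t\{\log(n/t)+\omega\}$, with $\operatorname{pen}(0)=0$. Our detector $\hat\eta$ is the indicator of

$$\hat S\in\operatorname*{arg\,max}_{|T|\le n/\log n}\{Y_T-\operatorname{pen}(|T|)\}.\tag{4}$$

It uses no knowledge of $a$, $\Sigma$, $s$ or $\beta$.

**Theorem 2.** *Fix $\epsilon>0$ and let $1\le p<n$ be arbitrary. Then*

$$\lim_{n\to\infty}\sup\mathbb E|\hat\eta-\eta|=0,$$

*where the supremum is over all $\eta\in H_{n,\beta}$, $a$ and $\Sigma>0$ such that either $s=0$ or $\mathcal R_s(\Delta)\ge1+\epsilon$.*

The next theorem shows that this condition cannot be weakened, even if $s$ is known.

**Theorem 3.** *Let $1\le p<n$, $1\le s\le c_1n^{1-\beta}$ and $\Delta_0$ satisfy $\limsup_n\mathcal R_s(\Delta_0)<1$. Then*

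$$\lim_{n\to\infty}\inf_{\tilde\eta}\sup_{|\eta|=s,\ \Delta\ge\Delta_0}\mathbb P(\tilde\eta\ne\eta)=1,$$

*where the infimum is over all detectors and the supremum is over $(\eta,a,\Sigma)$.*

**Remark 1.** Let $s=\lfloor n^{1-\beta}\rfloor$ and $r_\beta=2(1+\sqrt{1-\beta})^2$. Expanding $f$ and $h$ gives the solution $\Delta_*$ of $\mathcal R_s(\Delta_*)=1$ in three regimes.

| Dimension | Threshold |
|---|---|
| $p\ll s\log n$ | $\Delta_*^2\sim r_\beta\log n$ |
| $\min\{p,n-p\}\gg s\log n$ | $\Delta_*^4\sim\max\{r_\beta,4\beta\}\dfrac{np\log n}{(n-p)s}$ |
| $n-p\ll s\log n$ | $\log(s\Delta_*^2/n)\sim\dfrac{2\beta s\log n}{n-p}$ |

In the middle regime, the two barriers exchange roles at $\beta=8/9$. The same crossover occurs for Gaussian hidden communities [7].

The class $H_{n,\beta}$ also contains very small groups, and these can be the hardest to find.

**Corollary 4.** *Suppose that $n-p\gg n^{1-\beta}\log n$, fix $\epsilon\in(0,1)$, and put*

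$$\Delta_\beta^2=\max\{r_\beta\log n,\ f^{-1}(\log n)\}.$$

*The detector (4) is exact uniformly over $\eta\in H_{n,\beta}$ and $\Delta^2\ge(1+\epsilon)\Delta_\beta^2$. Over $\eta\in H_{n,\beta}$ and $\Delta^2\ge(1-\epsilon)\Delta_\beta^2$, the minimax probability of error tends to one.*

For $p=o(\log n)$, we have $\Delta_\beta^2=r_\beta\log n$ for large $n$. For $p\gg\log n$, we have $\Delta_\beta^2\sim2\sqrt{np\log n/(n-p)}$.

### 2.3 A computationally efficient detector

The search in (4) is combinatorial. For the class $H_{n,\beta}$, it can often be replaced by two thresholding steps. The second resembles one iteration of the diagonal-deleted algorithm in [10].

1. Compute $T_0=\{i:G(1-P_{ii})>\log n+\omega\}$. If $|T_0|\le\log^2n$, return $T_0$.
2. Otherwise compute $V_i=\sum_{j\in T_0\setminus\{i\}}P_{ij}$ for all $i$, and let $\bar V$ be the average of $V_i$ over $T_0$. Put
$$T_1=\Bigl\{i:V_i>\bar V\big/\bigl(1+\sqrt{\log|T_0|/\log n}\bigr)\Bigr\}.$$
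Return $T_1$ if $|T_1|\le2|T_0|$, and return $T_0$ otherwise.

The cost is $O(np^2)$ operations.

**Theorem 5.** *Fix $\epsilon>0$ and $c_2<1$. If $p\le c_2n$ and $p\log n=o(n^{2\beta})$, then this detector is exact uniformly over $\eta\in H_{n,\beta}$ and $\Delta^2\ge(1+\epsilon)\Delta_\beta^2$.*

**Remark 2.** For fixed $p$, condition (1) implies the signal condition of Theorem 5, because $\|v\|_2\ge\|v\|_1/\sqrt p$. The converse fails for $p\ge2$. Take $\Sigma=I$ and $a=\sqrt{r\log n}\,e_1$ with $r_\beta<r<pr_\beta$. Then the reverse of (1) holds strictly, yet exact detection is possible. Thus the impossibility statement in [13, Theorem 3], which uses the $\ell_1$-norm, does not hold as stated for $p\ge2$. Theorem 3 above replaces it.

## 3 Discussion

Theorems 2 and 3 describe exact detection in model (2) for every dimension below the sample size, including $p=n-1$. Not knowing the number of anomalies has no first-order cost. Not knowing the covariance does have a cost once $p$ is comparable with $n$. The lower bound applies to all procedures, with no invariance restriction.

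Theorem 5 attains the threshold for $H_{n,\beta}$ efficiently, and it covers proportional dimension when $\beta>1/2$. We do not know whether (3) is attainable in polynomial time in general. We also do not treat the boundary $\mathcal R_s=1$. All guarantees are asymptotic, and we have not studied finite-sample performance. As in [13], the noise is independent and Gaussian, and the mean of the regular observations is known.

## Appendix A. Properties of the determinant ratios

Throughout, $n$ is large and the positive constants $c,C$ depend only on the fixed quantities in the statements. We write $\lambda=s\Delta^2$, $\tau=\tau_s$ and $\mathcal L=\log(n/s)$. Note that $\mathcal L\asymp\tau^2\asymp\log n$. To prove a uniform statement, we take an arbitrary sequence of admissible parameters and pass to subsequences when convenient.

### A.1 Elementary relations

We have $f'(x)=mx/\{2(n+x)(p+x)\}$. Hence $f$ and $h$ increase from $0$ to $\infty$, and

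$$f(rx)\le r^2f(x),\qquad h(rx)\le r^2h(x)\qquad(r\ge1),\tag{5}$$

$$\frac{h(x)}{4(1+x/n)}\le f(x)\le\frac{h(x)}2\le\frac x2.\tag{6}$$

Since $p\log(n/p)\le m$,

$$\frac m2\{\log(1+x/n)-1\}\le f(x)\le\frac m2\log(1+x/n).\tag{7}$$

Moreover, $G(m/(n+x))=f(x)$. For $b<b_0$,

$$G(b)\ge\frac m2\Bigl(\log\frac{b_0}b-1\Bigr),\qquad -G'(b)=\frac n2\,\frac{b_0-b}{b(1-b)}\le\frac m{2b}.\tag{8}$$

### A.2 Distributional representations

The matrix $P$ depends only on the column space of $X$. When studying $P$, we may therefore take $\Sigma=I$ and $a=\Delta e_1$. The first column is then $y=\Delta\mathbf 1_S+Z$, with $Z\sim N_n(0,I)$. Given $y$,

$$P=yy^\top/\|y\|^2+P',\tag{9}$$

where $P'$ is a uniformly random projection of rank $p-1$ in $y^\perp$. Consequently,

$$\Lambda_T=\sin^2\angle(y,\mathbf 1_T)\,B_T',\qquad B_T'\sim\operatorname{Beta}\bigl(\tfrac m2,\tfrac{p-1}2\bigr),\tag{10}$$

with $B_T'$ independent of $y$. A beta variable with second parameter zero is understood to equal one. If $\eta=0$, then $\Lambda_T\sim\operatorname{Beta}(m/2,p/2)$.

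The distribution of Hotelling's statistic [1, Chapter 5] gives

$$\Lambda:=\Lambda_S=\frac m{n+\hat\lambda},\qquad\hat\lambda\overset d=\frac{m\chi_p^2(\lambda)}{\chi_m^2}-p,\tag{11}$$

with independent chi-square variables.

**Lemma S1.** *Let $m\ge2$ and $u=\mathbf 1_S/\sqrt s$. There is a vector $\xi$, uniform on the unit sphere of $u^\perp$ and independent of $\Lambda$, with the following property. For nonempty $T\ne S$, put $\rho=\langle u,\mathbf 1_T\rangle/\sqrt{|T|}$ and $\zeta=\langle\xi,\mathbf 1_T\rangle/\sqrt{|T|}$. Then*

$$\Lambda_T=(\rho\sqrt\Lambda-\zeta\sqrt{1-\Lambda})^2+(1-\rho^2-\zeta^2)B_T,\tag{12}$$

*where $B_T\sim\operatorname{Beta}(\frac{m-1}2,\frac{p-1}2)$ is independent of $(\Lambda,\xi)$. The same holds under any mixture over $(a,\Sigma)$.*

*Proof.* Define $\xi$ by $Pu=(1-\Lambda)u+\sqrt{\Lambda(1-\Lambda)}\,\xi$. The plane spanned by $u$ and $\xi$ is invariant under $P$. On this plane, $I-P$ projects onto $\sqrt\Lambda\,u-\sqrt{1-\Lambda}\,\xi$. On its orthogonal complement, $I-P$ has rank $m-1$.

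The law of $P$ is invariant under orthogonal maps fixing $u$. Thus $\xi$ is uniform given $\Lambda$, and the projection on the complement is uniform given $(\Lambda,\xi)$. Decomposing $\mathbf 1_T$ proves (12). ∎

We also use (12) in the form

$$\Lambda_T-\Lambda=(1-\rho^2)(B_T-\Lambda)-2\rho\zeta\sqrt{\Lambda(1-\Lambda)}+\zeta^2(1-\Lambda-B_T).\tag{13}$$

### A.3 Tail bounds and a comparison inequality

**Lemma S2.**

1. *If $B\sim\operatorname{Beta}(m/2,p/2)$, then $\mathbb P(B\le b)\le e^{-K(b)}$ for $b\le b_0$, and $\mathbb P(B\ge b)\le e^{-K(b)}$ for $b\ge b_0$.*
2. *For $B_T$ in Lemma S1, $\mathbb P(G(B_T)\ge x)\le2e^{-(1-1/m)x}$.*
3. *If $z=\langle\xi,e\rangle$ for a fixed unit vector $e\perp u$, then $\mathbb P(z^2\ge r)\le(1-r)^{(n-2)/2}$ for $0\le r\le1$.*

*Proof.* For $b<b_0$, put $\vartheta=(b_0-b)/\{b(1-b)\}$. Markov's inequality gives

$$\mathbb P\{(1-b)\chi_m^2\le b\chi_p^2\}\le\{1+\vartheta(1-b)\}^{-m/2}(1-\vartheta b)^{-p/2}=e^{-K(b)}.$$

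The upper tail is symmetric. The same $\vartheta$ gives $\mathbb P(B_T\le b)\le e^{-G(b)}\sqrt{b_0/b}$, and (8) gives $\sqrt{b_0/b}\le e^{1/2+G(b)/m}$. Finally, $1-z^2\sim\operatorname{Beta}(\frac{n-2}2,\frac12)$, which is stochastically larger than $\operatorname{Beta}(\frac{n-2}2,1)$. ∎

Lemma 1 follows from part 1. The next inequality limits the score that a wrong set can gain from its overlap with $S$. Put $J(z)=-\frac n2\log(1-z^2)$.

**Lemma S3.** *Let $\alpha,\sigma\in[0,1]$, $\rho^2=\alpha(1-\sigma^2)<1$, $|z|<1$ and $\zeta=\sigma z$. For $\Lambda,B\in(0,1)$, put*

$$b=(\rho\sqrt\Lambda-\zeta\sqrt{1-\Lambda})^2+(1-\rho^2-\zeta^2)B.$$

*Then $K(b)\le\alpha K(\Lambda)+K(B)+J(z)$.*

*Proof.* Let $\varphi(x)=x-1-\log x=\sup_{\vartheta<1}\{\vartheta x+\log(1-\vartheta)\}$. We first show that, for $v,v'>0$ and real $w$,

$$\varphi\bigl((\rho\sqrt v+\sigma w)^2+(1-\rho^2)v'\bigr)\le\alpha\varphi(v)+w^2+\varphi(v').\tag{14}$$

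Fix $\vartheta<1$. Maximizing over $w$ and then using the variational formula for $\varphi$ gives

$$\vartheta(\rho\sqrt v+\sigma w)^2-w^2\le\frac{\vartheta\rho^2v}{1-\vartheta\sigma^2}\le\alpha\varphi(v)-\alpha\log\frac{1-\vartheta}{1-\vartheta\sigma^2}.$$

Also, $\vartheta(1-\rho^2)v'\le\varphi(v')-\log\{1-\vartheta(1-\rho^2)\}$. Since $1-\alpha+\alpha\sigma^2=1-\rho^2$, concavity gives

$$(1-\alpha)\log(1-\vartheta)+\alpha\log(1-\vartheta\sigma^2)\le\log\{1-\vartheta(1-\rho^2)\}.$$

Adding the three inequalities and maximizing over $\vartheta$ proves (14).

Now observe that

$$K(b)=\frac m2\varphi\Bigl(\frac b{b_0}\Bigr)+\frac p2\varphi\Bigl(\frac{1-b}{1-b_0}\Bigr),\qquad 1-b=(\rho\sqrt{1-\Lambda}+\zeta\sqrt\Lambda)^2+(1-\rho^2-\zeta^2)(1-B).$$

Put $r=1-\zeta^2/(1-\rho^2)\in[1-z^2,1]$. Apply (14) with $(v,w,v')$ equal to

$$\Bigl(\frac\Lambda{b_0},\,-z\sqrt{\frac{1-\Lambda}{b_0}},\,\frac{rB}{b_0}\Bigr)\quad\text{and}\quad\Bigl(\frac{1-\Lambda}{1-b_0},\,z\sqrt{\frac\Lambda{1-b_0}},\,\frac{r(1-B)}{1-b_0}\Bigr).$$

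The weighted sum yields $K(b)\le\alpha K(\Lambda)+K(B)+\frac n2\{z^2+\varphi(r)\}$. Finally, $\varphi(r)\le\varphi(1-z^2)=-z^2-\log(1-z^2)$. ∎

**Lemma S4.** *Suppose that $\mathcal R_s(\Delta)\ge1+2\epsilon$, where $0<\epsilon\le1$. Let $x$ be the smallest positive number with $f(x)\ge(1+\epsilon)s\mathcal L$ and $h(x)\ge(1+\epsilon)s\tau^2$. Then $\mathcal G=\{\hat\lambda\ge x\}$ satisfies $\mathbb P(\mathcal G^c)\le e^{-cs\log n}$.*

*Proof.* Write $\lambda=(1+r)x$. By (5), $r\ge r_0:=\sqrt{(1+2\epsilon)/(1+\epsilon)}-1\in(0,1)$. Put $v=h(x)/(1+x/n)$ and $\vartheta=r_0v/(4x)$. Both $\vartheta$ and $\vartheta(p+x)/m$ are at most $1/4$. By (11) and Markov's inequality,

$$\begin{aligned}2\log\mathbb P(\mathcal G^c)&\le-m\log\Bigl(1-\vartheta\frac{p+x}m\Bigr)-p\log(1+\vartheta)-\frac{\lambda\vartheta}{1+\vartheta}\\&\le\vartheta^2\frac{(p+x)(n+x)}m-\frac{rx\vartheta}2\le-\frac{r_0rv}{16}.\end{aligned}$$

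It remains to show that $rv\ge cs\log n$. Let $M\ge1$ be a large constant depending on $\beta$. If $x\le Mn$, then $v\ge s\tau^2/(1+M)$.

If $x>Mn$, then (7) gives $h(x)/f(x)\ge(x/n)/\log(1+x/n)>\tau^2/\mathcal L$. By minimality, $f(x)=(1+\epsilon)s\mathcal L$. Since $v\ge m/4$ and $f'(w)\le m/(2w)$,

$$\epsilon s\mathcal L\le f(\lambda)-f(x)\le mr/2\le2rv.\qquad∎$$

## Appendix B. Proofs of the statements in Section 2

### B.1 Proof of Theorem 2

For a candidate $T$, write

$$t=|T|,\quad j=|T\cap S|,\quad k=|T\setminus S|,\quad\ell=|S\setminus T|,\quad d=k+\ell.$$

We have $\binom nte^{-\operatorname{pen}(t)}\le e^{-t(\omega-1)}$. If $s=0$, Lemma 1 bounds the risk by $\sum_{t\ge1}te^{-t(\omega-1)}=o(1)$.

Let $s\ge1$. After renaming $\epsilon$, we may use the hypothesis and the event $\mathcal G$ of Lemma S4. Say that $T\ne S$ *beats* $S$ if its criterion in (4) is at least that of $S$. On $\mathcal G$ we have $Y_S-\operatorname{pen}(s)\ge\epsilon s\mathcal L/2$, so the empty set does not beat $S$.

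**Case 1: $m\le(\log n)^{2/3}$.** By (7), $\log(1+\lambda/n)\ge cs(\log n)^{1/3}$. Hence $\lambda/(ns)\to\infty$. The event $\|Z\|^2>2n$ has probability at most $e^{-cn}$ and can be discarded. On its complement,

$$\sin\angle(y,\mathbf 1_S)\le\sqrt{2n/\lambda}=o(s^{-1/2}).$$

Every nonempty $T\ne S$ satisfies $\sin^2\angle(\mathbf 1_T,\mathbf 1_S)=1-j^2/(st)\ge1/(s+1)$. The triangle inequality for angles between lines gives $\sin^2\angle(y,\mathbf 1_T)\ge1/(4s)$. By (8) and (10),

$$Y_T\le G(B_T')+\tfrac m2\log(4s)=G(B_T')+o(s\log n).$$

The variable $B_T'$ is stochastically larger than $\operatorname{Beta}(m/2,p/2)$, so $\mathbb P(G(B_T')\ge x)\le e^{-x}$. The risk on $\mathcal G$ is therefore at most

$$\sum_{t\ge1}(s+t)\exp\{-t(\omega-1)-\epsilon s\mathcal L/2+o(s\log n)\}=o(1).$$

On $\mathcal G^c$, outputs with $t\le s\log n$ contribute at most $2s\log n\,\mathbb P(\mathcal G^c)=o(1)$. A larger output must satisfy $Y_T\ge\operatorname{pen}(t)$, by comparison with the empty set. Such outputs contribute at most $\sum_{t>s\log n}2te^{-t(\omega-1)+o(s\log n)}=o(1)$.

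**Case 2: $m>(\log n)^{2/3}$.** Put $d_0=s/\sqrt\omega$.

*Step 1: distant sets.* Consider nonempty candidates for which either $\mathcal G$ holds and $d\ge d_0$, or $d\ge s\log n$. In both cases $s=o(d\omega)$ and $d\omega=o(n)$. We show that, for each $d$, the probability that one of them beats $S$ is at most $e^{-cd\omega}$.

Define $\gamma\in(0,1)$ by $(1-\gamma)(1+\epsilon)=1+\epsilon/2$. Let $z_1$ and $z_2$ be the components of $\xi$ in the directions of $\mathbf 1_{S\cap T}-(j/s)\mathbf 1_S$ and $\mathbf 1_{T\setminus S}$. A component is taken to be zero if its vector vanishes. Then $\sqrt t\,\zeta=\sqrt{j\ell/s}\,z_1+\sqrt k\,z_2$. Set

$$\sigma^2=\frac{k+\gamma j\ell/s}t,\qquad\alpha=\frac j{s-\gamma\ell},\qquad z=\frac\zeta\sigma.$$

Direct calculation and the Cauchy–Schwarz inequality give

$$\rho^2=\alpha(1-\sigma^2),\qquad1-\alpha\ge(1-\gamma)\ell/s,\qquad z^2\le z_2^2+z_1^2/\gamma.$$

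Put $U=K(\Lambda)\mathbf 1\{\Lambda>b_0\}$. By (11) and Lemma S2, $\mathbb P(U\ge x)\le e^{-x}$. Let $\mathcal F_d$ be the event that at least one of the following holds:

- $U>d\omega/8$;
- $2nz_1^2/\gamma>d\omega/8$ for some choice of $S\cap T$;
- $z_2^2>1/2$ for some candidate $T$.

Lemma S2 and a union bound give

$$\mathbb P(\mathcal F_d)\le e^{-d\omega/8}+2^se^{-\gamma d\omega/48}+e^{o(n)}2^{-n/2}\le e^{-cd\omega}.$$

Outside $\mathcal F_d$, we have $z_1^2/\gamma\le1/4$ and $1-z^2\ge(1-z_2^2)(1-2z_1^2/\gamma)$. Hence $J(z)\le J(z_2)+2nz_1^2/\gamma$. Apply Lemma S3 with $B=\min\{B_T,b_0\}$. Since $G$ is nonincreasing and $G\le K$,

$$Y_T\le\alpha Y_S+G(B_T)+J(z_2)+d\omega/4.$$

The penalties satisfy

$$\operatorname{pen}(t)-\operatorname{pen}(s)=(k-\ell)(\mathcal L+\omega)-t\log(t/s).\tag{15}$$

On $\mathcal G$, we have $(1-\alpha)Y_S\ge(1+\epsilon/2)\ell\mathcal L\ge\ell(\mathcal L+2\omega)$. If instead $d\ge s\log n$, we use $Y_S\ge0$ and $\ell(\mathcal L+2\omega)\le2d$. In either case, if $T$ beats $S$ outside $\mathcal F_d$, then

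$$G(B_T)+J(z_2)\ge x_T:=k\mathcal L-t\log(t/s)+d\omega/2.\tag{16}$$

Put $\delta=4(\log n)^{-2/3}$. The two variables on the left of (16) are independent. By Lemma S2, each has tail at most $2e^{-(1-\delta/2)x}$, and hence exponential moment of order $1-\delta$ at most $4/\delta$. Also, $\delta x_T\le\delta(d\log n+s+d\omega)=o(d\omega)$. Thus (16) has probability at most $e^{-x_T+o(d\omega)}$.

There are at most $2^s$ choices of $S\cap T$. Together with $d$, each determines $k$ and leaves at most $n^k/k!$ choices of $T\setminus S$. Since $t\le s+k$,

$$\frac{n^k}{k!}e^{-k\mathcal L}\Bigl(\frac ts\Bigr)^t\le\frac{s^k}{k!}\Bigl(1+\frac ks\Bigr)^{s+k}\le e^k\frac{(s+k)^k}{k!}\le e^{s+2k}=e^{o(d\omega)}.$$

The union bound proves the claim. Summing it over $d$ and using Lemma S4, we obtain

$$\mathbb E|\hat S\triangle S|\le o(1)+\mathbb E\bigl[|\hat S\triangle S|;\ \mathcal G,\ |\hat S\triangle S|<d_0\bigr].$$

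*Step 2: nearby sets.* We now consider $1\le d<d_0$, so we may assume $d_0>1$. Condition on a value of $\Lambda$ in $\mathcal G$. It suffices to treat an arbitrary sequence of such values. Put

$$\theta=\hat\lambda/n,\qquad\nu^2=h(\hat\lambda)/s\ge(1+\epsilon)\tau^2,\qquad D=b_0-\Lambda.$$

Then

$$D=\theta\Lambda,\qquad\sqrt{\Lambda(1-\Lambda)}=D\sqrt{n/s}\,/\nu.\tag{17}$$

Write $\xi=g/\|g\|$, where $g$ is standard Gaussian in $u^\perp$. There are at most $(n+1)^{d_0}$ nearby sets. By Lemma S2 and Gaussian tail bounds, with probability $1-o(1/n)$,

$$\max_{d<d_0}G(B_T)\le4d_0\log n=o(s\log n),\qquad\max_i|g_i|\le3\omega,\qquad\bigl|\|g\|^2/n-1\bigr|\le n^{-1/3}.\tag{18}$$

We work on this event. Put $g_T=\sum_{i\in T\setminus S}g_i-\sum_{i\in S\setminus T}g_i$. Uniformly over nearby sets,

$$1-\rho^2=(1+o(1))\frac ds,\qquad\zeta=(1+o(1))\frac{g_T}{\sqrt{ns}},\qquad|g_T|\le3d\omega.$$

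*Suppose first that $\theta\to\infty$.* By (7), $s\log n\le Cm\log\theta$. Hence (8) and (18) imply $B_T/\Lambda\ge\theta^{3/4}$. Moreover,

$$|\zeta|/\sqrt\Lambda\le C(d/s)\sqrt{\theta\log\theta}.$$

Using $1-\Lambda-B_T\ge-\Lambda$ in (13), we get $\Lambda_T\ge\Lambda\{1+(d/s)\theta^{2/3}\}$. The right side is at most $b_0/2$, and $-G'(b)\ge m/(4b)$ for $b\le b_0/2$. By concavity of the logarithm and (7),

$$Y_S-Y_T\ge\frac m4\log\Bigl(1+\frac ds\theta^{2/3}\Bigr)\ge\frac m4\,\frac{10d}s\log\Bigl(1+\frac{\theta^{2/3}}{10}\Bigr)\ge\frac{3d}sf(\hat\lambda)\ge3d\mathcal L.$$

The difference (15) equals $(k-\ell)\mathcal L+O(d\omega)$. Thus no nearby set beats $S$.

*Suppose next that $\theta$ is bounded.* Integrating (8) and using (17) gives

$$G(b)\ge\frac{s\nu^2}{4(1+\theta)}\Bigl(\frac{b_0-b}D\Bigr)^2,\qquad\Lambda\le b\le b_0.$$

By (18), $B_T\ge b_0-o(D)$. Also $\zeta^2\Lambda=o(Dd/s)$, because $\hat\lambda\ge cs\log n$. Equations (13) and (17) now yield

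$$\Lambda_T\ge\Lambda+\frac Ds\Bigl(d-\frac{2g_T}\nu-o(d)\Bigr).$$

The right side is $\Lambda+o(D)$. In this range, (8) gives $-G'=(1+o(1))s\nu^2/(2D)$, since $D\le1-\Lambda$ and $D=O(\Lambda)$. Therefore

$$Y_S-Y_T\ge d\nu^2/2-\nu g_T-o(d\nu^2).$$

By (15), a nearby set that beats $S$ must satisfy

$$g_T\ge k\Bigl(\frac\nu2+\frac{\mathcal L}\nu\Bigr)+\ell\Bigl(\frac\nu2-\frac{\mathcal L}\nu\Bigr)-o(d\nu).$$

Completing the square shows that the two brackets exceed $\sqrt{2\log n}$ and $\sqrt{2\log s}$, respectively, by at least $(\nu-\tau)^2/(2\nu)\ge c\nu$. Hence

$$cd\nu\le\sum_{i\notin S}\bigl(g_i-\sqrt{2\log n}\bigr)_++\sum_{i\in S}\bigl(-g_i-\sqrt{2\log s}\bigr)_+.$$

The right side does not depend on $T$. Its expectation is at most $2$, because each $g_i$ is centered Gaussian with variance at most one. Nearby sets thus contribute $O(1/\nu)=o(1)$ to the risk. ∎

### B.2 Proof of Theorem 3

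We first construct a prior of Kiefer–Schwartz type [8]. Let $W_N$ denote a standard $p$-dimensional Wishart matrix with $N$ degrees of freedom. For an integer $1\le q\le m$, give $\Xi\in\mathbb R^{p\times q}$ the measure

$$\frac{\det(I+\Xi\Xi^\top)^{-(n-1)/2}}{(2\pi)^{pq/2}\,\mathbb E\det W_n^{-q/2}}\,d\Xi.$$

With an independent $g\sim N_q(0,I)$, set

$$\Sigma=(I+\Xi\Xi^\top)^{-1},\qquad\sqrt s\,a=\Sigma^{1/2}\Xi g.$$

Call the resulting measure $\Pi_q$. It is not normalized, and it is infinite when $q=m$.

**Lemma S5.** *There is a probability measure $\mathbb P_*$, under which $P$ is uniform, such that for every $S$ of size $s$,*

$$\int\mathbb P_{S,a,\Sigma}(dX)\,d\Pi_q=\Lambda_S^{-q/2}\,\mathbb P_*(dX).\tag{19}$$

*Under $\Pi_q$, the variable $s\Delta^2$ is distributed as $\chi_q^2R$. Here $\chi_q^2$ is independent of $R$, and $R$ has the unnormalized density*

$$r^{p/2-1}(1+r)^{-(n-q)/2}\big/\mathrm B(m/2,p/2),\qquad r>0.\tag{20}$$

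*Proof.* Rotate the rows so that the first is $u^\top X$. Given $\Xi$, this row is standard Gaussian, since $\sqrt s\,a$ has covariance $I-\Sigma$. The other rows are independent $N_p(0,\Sigma)$, with Gram matrix $W=X^\top(I-uu^\top)X$. If $\phi$ is the standard Gaussian density, the density of $X$ given $\Xi$ is

$$\phi(X)\det(I+\Xi\Xi^\top)^{(n-1)/2}\exp\{-\operatorname{tr}(\Xi^\top W\Xi)/2\}.$$

Integrating over $\Xi$ and using $\det W=\Lambda_S\det(X^\top X)$ proves (19), with $\mathbb P_*$ proportional to $\det(X^\top X)^{-q/2}\phi(X)\,dX$. Integrating also over $X$ shows that

$$\int\det(I+\Xi\Xi^\top)^{-(n-1)/2}d\Xi=(2\pi)^{pq/2}\,\mathbb E\det W_{n-1}^{-q/2}.\tag{21}$$

We have $s\Delta^2=\|\Xi g\|^2$. By rotation invariance, this is distributed as $\chi_q^2\|v\|^2$, where $v$ is the first column of $\Xi$. Multiply the other columns by $(I+vv^\top)^{-1/2}$ and integrate them out using (21) with $q-1$ columns. The Wishart moments are

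$$\mathbb E\det W_N^{-q/2}=\prod_{i=N-p+1}^N2^{-q/2}\frac{\Gamma((i-q)/2)}{\Gamma(i/2)},\qquad q\le N-p.$$

It follows that $v$ has density $\pi^{-p/2}\Gamma(n/2)\Gamma(m/2)^{-1}(1+\|v\|^2)^{-(n-q)/2}$. Polar coordinates give (20). ∎

Increasing $\Delta_0$ shrinks the parameter class. We may therefore assume that $\mathcal R_s(\Delta_0)=r_*$ for a constant $r_*\in(0,1)$. In this proof, put $\lambda=s\Delta_0^2$ and $\theta=\lambda/n$. Let $S$ be uniform among the sets of size $s$. Along subsequences, we construct priors with mass $1-o(1)$ on $\Delta\ge\Delta_0$ under which the Bayes probability of success tends to zero.

**Case 1: $\theta\to\infty$.** Here $h(\lambda)/f(\lambda)\to\infty$, so the first ratio in (3) is the minimum. By (7), $\frac m2\log\theta\sim r_*s\mathcal L$. In particular, $m=o(n)$.

Let $\Theta=\{\lambda\le s\Delta^2\le8\lambda\}$ and take $q=m$. The density (20) is at most a constant times $1/r$, so $\Pi_m(\Theta)<\infty$. For a lower bound, restrict to $\chi_m^2\in[m/2,2m]$ and $R\in[2\lambda/m,4\lambda/m]$. Since $\mathrm B(m/2,p/2)\le\Gamma(m/2)(p/2-1)^{-m/2}$,

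$$\Pi_m(\Theta)\ge ce^{-m}/\mathrm B(m/2,p/2)\ge(cn/m)^{m/2}.$$

Use the normalized restriction of $\Pi_m$ to $\Theta$ as the prior. Put $b_1=m/(\lambda\log\theta)$. By (11), $\mathbb P(\Lambda_S<b_1)\to0$ uniformly on $\Theta$. For any detector, the events that it returns $S$ are disjoint for different $S$. Thus (19) bounds its average probability of success by

$$o(1)+\frac{b_1^{-m/2}}{\binom ns\Pi_m(\Theta)}\le o(1)+(C\theta\log\theta)^{m/2}e^{-s\mathcal L}=o(1).$$

In the remaining cases $\theta$ is bounded. Then (6) gives $f(\lambda)\asymp h(\lambda)\asymp s\log n$.

**Case 2: $\theta$ and $p$ are bounded.** Now $h(\lambda)\sim\lambda=o(n)$ and $f(\lambda)\sim\lambda/2$. Since $\tau^2\ge2\mathcal L$, we have $\Delta_0^2\sim r_*\tau^2$. Fix $\Sigma=I$ and $a=\Delta_0e_1$. The Bayes detector selects the $s$ largest coordinates of $y$. It fails with probability tending to one, because

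$$\max_{i\notin S}Z_i-\min_{i\in S}Z_i=(1+o_P(1))\tau.$$

**Case 3: $\theta$ is bounded and $p\to\infty$.** Choose a constant $r>1$ with $r^2r_*<1$, and put

$$q=\Bigl\lceil\frac{mr\lambda}{p+r\lambda}\Bigr\rceil,\qquad\lambda_1=\frac{qp}{m-q}.$$

We have $q\ge h(\lambda)/\theta\to\infty$, and hence $m\to\infty$. Also, $m-q\ge mp/(p+r\lambda)-1\to\infty$. Thus $\lambda_1\sim r\lambda$, and (5) gives $\limsup\mathcal R_s(\sqrt{\lambda_1/s})<1$.

Use the normalized $\Pi_q$ as the prior. By (20), $s\Delta^2$ is distributed as $\chi_q^2\chi_p^2/\chi_{m-q}^2=(1+o_P(1))\lambda_1$. The prior therefore has mass $1-o(1)$ on $\Delta\ge\Delta_0$. Under the mixture, (19) gives $\Lambda_S\sim\operatorname{Beta}(\frac{m-q}2,\frac p2)$.

We shall use the fact that

$$\kappa:=\frac{p+\lambda_1}{p\,h(\lambda_1)}\to0.$$

Indeed, $\kappa\le2/h(\lambda_1)$ if $\lambda_1\le p$, and $\kappa\le4n/(mp)$ otherwise.

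*(a) Suppose that $\limsup f(\lambda_1)/(s\mathcal L)<1$.* Let

$$\psi(x)=\log\mathbb E_*\Lambda_S^{-x/2}=\log\frac{\mathrm B((m-x)/2,p/2)}{\mathrm B(m/2,p/2)}.$$

Since $(\log\Gamma)'''(z)\sim-z^{-2}$, uniformly for $0\le x\le q$,

$$\psi''(x)\sim\frac12\Bigl(\frac1{m-x}-\frac1{n-x}\Bigr).$$

The log-likelihood ratio of the mixture to $\mathbb P_*$ is $-\frac q2\log\Lambda_S-\psi(q)$. Under the mixture, its mean is

$$\int_0^qx\psi''(x)\,dx\sim\frac m2\log\frac m{m-q}-\frac n2\log\frac n{n-q}=f(\lambda_1).$$

Its variance is

$$q^2\psi''(q)\sim\frac{m\lambda_1^2}{2p(n+\lambda_1)}\le\kappa\,h(\lambda_1)^2=o((s\mathcal L)^2).$$

The log-likelihood ratio is therefore at most $(1-c)s\mathcal L$ with probability tending to one. As in Case 1, the average probability of success is at most $o(1)+e^{(1-c)s\mathcal L}/\binom ns=o(1)$.

*(b) It remains to treat subsequences with $\liminf f(\lambda_1)/(s\mathcal L)\ge1$.* Then $\nu^2:=h(\lambda_1)/s\le(1-c)\tau^2$. By (6), $\tau^2\ge(2+c)\mathcal L$, which forces $s\to\infty$.

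By (19), the Bayes detector minimizes $\Lambda_T$ over $|T|=s$. Form $T$ by replacing the index in $S$ with the smallest $\xi_i$ by the index outside $S$ with the largest $\xi_i$. Then

$$\rho=1-1/s,\qquad\zeta=(1+o_P(1))\tau/\sqrt{ns}.$$

The law of $\Lambda_S$ gives $\hat\lambda\overset d=m\chi_p^2/\chi_{m-q}^2-p=\lambda_1(1+O_P(\sqrt\kappa))$. Hence $D=b_0-\Lambda=(1+o_P(1))m\lambda_1/\{n(n+\lambda_1)\}$.

Since $T$ depends only on $\xi$, the variable $B_T$ retains the beta law of Lemma S1. Thus

$$B_T-b_0=O_P\bigl(\sqrt{mp/n^3}\bigr)=o_P(D),$$

where we used $m\lambda_1^2/(np)\ge h(\lambda_1)\to\infty$. Also $\zeta^2=o_P(D/s)$, because $m\lambda_1/n\ge h(\lambda_1)\asymp s\log n$ and $s\to\infty$. Equations (13) and (17) give

$$\Lambda_T-\Lambda_S=\frac{2D}s\Bigl(1-\frac\tau\nu+o_P(1)\Bigr).$$

This is negative with probability tending to one, so the Bayes detector fails. ∎

### B.3 Proof of Corollary 4

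Fix a small $\delta>0$. By (6), $f(\delta n)\ge c_\delta m\gg n^{1-\beta}\log n$. In particular, $f^{-1}(\log n)=o(n)$. Since $(1+x/n)f'(x)$ is increasing,

$$f(rx)\ge rf(x)/(1+\delta)\qquad(r\ge1,\ rx\le\delta n).\tag{22}$$

Let $\Delta^2=(1-\epsilon)\Delta_\beta^2$. If $\Delta_\beta^2=f^{-1}(\log n)$, then (22) gives $\mathcal R_1(\Delta)\le1-\epsilon/2$. Otherwise $\mathcal R_s(\Delta)\le\Delta^2/\tau_s^2\le1-\epsilon/2$ for $s=\lfloor n^{1-\beta}\rfloor$. Theorem 3 proves the lower bound.

For the upper bound, monotonicity allows us to take $\Delta^2=(1+\epsilon)\Delta_\beta^2$. Let $1\le s\le c_1n^{1-\beta}$. The first ratio in (3) is at least $1+\epsilon/2$. This follows from (22) if $s\Delta^2\le\delta n$, and from $f(\delta n)\gg s\log n$ otherwise.

The quantity $\nu_s^2=h(s\Delta^2)/s$ increases with $s$, and $\nu_1^2\ge2f(\Delta^2)\ge(2+\epsilon)\log n$. This settles the second ratio for bounded $s$. If $s\to\infty$, then

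$$\frac{\tau_s^2}{\nu_s^2}\le\frac{n\tau_s^2}{m\Delta^2}+\frac{\tau_s^2}{s\nu_1^2}=\frac{n\tau_s^2}{m\Delta^2}+o(1).$$

For $p=o(n)$, this is at most $(1+\epsilon)^{-1}+o(1)$. For $p\asymp n$, it tends to zero, since $(m\Delta^2/n)^2\ge mp\nu_1^2/n\gg\log^2n$. Theorem 2 applies. ∎

### B.4 Proof of Theorem 5

We may assume $\epsilon<1$. By (9),

$$\bar P:=\mathbb E[P\mid y]=\frac{p-1}{n-1}I+\frac m{n-1}\,\frac{yy^\top}{\|y\|^2}.$$

Given $y$, realize $P'$ as the projection onto the range of a matrix $W$ with $p-1$ independent standard Gaussian columns in $y^\perp$. Rotation invariance gives $\mathbb E[WW^\top\mid P',y]=(n-1)P'$. By Jensen's inequality, the moment generating function of $(n-1)\operatorname{tr}(MP')$ is bounded by that of $\operatorname{tr}(MWW^\top)$, which has the same mean.

The Chernoff bounds for weighted chi-square sums in [9, Lemma 1] therefore apply. For $M\succeq0$, each of the inequalities

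$$-2\|M\|_F\sqrt{px}\le(n-1)\operatorname{tr}\{M(P-\bar P)\}\le2\|M\|_F\sqrt{px}+2\|M\|_{\rm op}\,x\tag{23}$$

fails with conditional probability at most $e^{-x}$.

Put $x_0=f^{-1}(\log n+\omega)$ and $\kappa=\Delta^2/(n+s\Delta^2)$. By (6) and (22),

$$x_0\sim f^{-1}(\log n),\qquad x_0\asymp\sqrt{p\log n}+\log n.$$

The dimension assumption gives $sx_0=o(n)$, and hence $\kappa\ge(1+\epsilon/2)x_0/n$. An index $i\notin T_0$ satisfies

$$P_{ii}\le\frac{p+x_0}{n+x_0}\le\frac pn+\frac{mx_0}{n^2}.\tag{24}$$

*Step 1: the initial set.* Let $N_+=|T_0\setminus S|$ and $N_-=|S\setminus T_0|$. For $i\notin S$, (10) shows that $\Lambda_{\{i\}}$ is stochastically larger than it is when $\eta=0$. Lemma 1 gives $\mathbb EN_+\le e^{-\omega}$.

The event $\mathcal N=\{|\|y\|^2/(n+s\Delta^2)-1|\le n^{-1/4}\}$ has probability $1-o(1/n)$. Fix $A\subset S$ of size $j$ and a small constant $\delta>0$. Except with probability $n^{-\delta^2j}$, we have $\sum_{i\in A}y_i\ge(1-\delta)j\Delta$. On $\mathcal N$, this implies

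$$\sum_{i\in A}y_i^2/\|y\|^2\ge(1-\delta)^3j\kappa.$$

Then $\sum_{i\in A}\bar P_{ii}$ exceeds $j$ times the right side of (24) by at least $cjx_0/n$. Apply (23) with $M=\operatorname{diag}(\mathbf 1_A)$. Since $x_0^2/p\ge c\log n$,

$$\mathbb P(A\cap T_0=\emptyset,\ \mathcal N)\le2n^{-cj}.\tag{25}$$

If $s\le2\log^2n$, (25) with $j=1$ gives

$$\mathbb E|T_0\triangle S|=o(\log^{-2}n).\tag{26}$$

The final loss is always at most $s+2|T_0|\le3s+2N_+$. If $s\le\log^2n$, it is zero when $T_0=S$, so (26) proves the theorem in this case.

Now let $s>\log^2n$. Taking $j=\lceil s/\log n\rceil$ in (25) and using $\binom sj\le(e\log n)^j$, we get $\mathbb P(N_-\ge s/\log n)=o(1/n)$. The event $N_+\ge s/\log n$ contributes at most $(3\log n+2)\mathbb EN_+=o(1)$ to the risk. We may thus work on the event

$$|T_0\triangle S|\le2s/\log n.\tag{27}$$

If the procedure stops after its first step, then $s\le2\log^2n$ and (26) applies. Otherwise the loss is at most $|T_1\triangle S|$. Indeed, $|T_1|>2|T_0|$ and (27) imply $|T_1\triangle S|\ge|T_0\triangle S|$.

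*Step 2: the refinement.* With probability $1-o(1/n)$, the event $\mathcal N$ holds, $\max_i|Z_i|\le3\omega$ and $|\sum_{i\in S}Z_i|\le3\omega\sqrt s$. By polarization and (23) with $x=4\log n$, we also have, for all $i\ne j$,

$$|P_{ij}|\le C\kappa,\qquad\Bigl|\sum_{l\in S\setminus\{i\}}(P-\bar P)_{il}\Bigr|\le C\sqrt s\,\kappa.$$

Put $\Gamma=ms\Delta/\{(n-1)\|y\|^2\}$, so that $\Gamma\Delta\asymp s\kappa$. Using (27) and $s>\log^2n$, we obtain, uniformly in $i$,

$$V_i=\Gamma\{y_i+O(\Delta/\log n)\},\qquad\bar V=\Gamma\Delta\{1+O(1/\log n)\}.$$

The threshold defining $T_1$ is therefore $\Gamma\Delta\{\sqrt{2\log n}/\tau+O(1/\log n)\}$.

We have $\Delta^2\ge(1+\epsilon/2)\tau^2$. Hence a misclassified $i\notin S$ must satisfy $Z_i\ge\sqrt{(2+\epsilon/2)\log n}$. A misclassified $i\in S$ must satisfy $-Z_i\ge\sqrt{(2+\epsilon/2)\log s}$. The expected number of such indices is at most $n^{-\epsilon/4}+s^{-\epsilon/4}=o(1)$. ∎
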